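# Persuasion without conversation

Claude

*Autonomous unpublished manuscript*

A speaker knows $n$ facts and can prove only a few. Under a *dynamic* persuasion rule, she tells her story and the listener spot-checks $k$ facts. Under a *static* rule, she shows $K$ facts of her choosing. We ask how large $K$ must be to replace the conversation. If the facts are independent, or independent given a variable with boundedly many values, every dynamic rule is reproduced to within average error $\varepsilon$ by a static rule whose $K$ does not depend on the number of facts, their ranges, or their distributions. The bound is roughly exponential in $k/\varepsilon$. For general priors, with $k$ and a small $\varepsilon$ fixed, the worst-case $K$ grows linearly in the total correlation of the facts. With independent facts and additive payoffs, $O(k)$ facts nearly match the listener's payoff. With fair independent binary facts and interactions of bounded order, $k^{2+o(1)}$ facts do, and no smaller exponent works for all orders.

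Keywords. Persuasion rules, evidence, cheap talk, randomization, total correlation.

JEL classification. C61, D82, D83.

## 1. Introduction

This paper asks how much evidence it takes to replace a conversation. A speaker wants a listener to accept her request. She knows many relevant facts, but there is time to prove only a few. The listener can announce which evidence will persuade him and let her choose what to show. Alternatively, he can hear her whole story and then demand proof of randomly chosen parts. Following Sher (2014), we call these procedures *static* and *dynamic* persuasion.

Sher characterizes optimal dynamic rules by a linear program and optimal static rules by its integer version. He shows that the two coincide under a condition called foresight. Foresight typically fails when the speaker can prove any $k$ of her $n$ facts. His results leave open how much the conversation is worth in that case.

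It might seem to be worth an unlimited amount. A candidate with a long record can find a few flattering items whatever her quality, while a few random questions test the whole record. We show that the advantage is nevertheless bounded unless the facts are strongly dependent. There are two main contributions.

1. For independent facts, every dynamic rule can be approximately replaced by a static rule whose evidence requirement does not grow with the size of the problem. For arbitrary priors, with $k$ and the accuracy fixed, the requirement grows at most linearly in the total correlation of the facts. Linear growth is unavoidable.

2. We find the rate at which spot checks trade against volunteered facts in two classes of problems with independent facts. It is linear when payoffs are additive. It is essentially quadratic when the facts are fair coins and payoffs have interactions of bounded order.

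### 1.1 *Conversation and dependence*

Theorem 1 reproduces the acceptance probabilities of an arbitrary dynamic rule at most states. It therefore applies whatever the listener's objective, and it requires neither monotonicity nor symmetry.

The static rule has a recognizable form. The listener sorts the facts into arbitrary overlapping categories and insists that the speaker draw her evidence from one category. He fills in the unshown facts from a fixed fictitious record. Arbitrary categories appear in a five-fact example of Glazer and Rubinstein (2006), and a related restriction on discretion appears in Fishman and Hagerty (1990). From that example, Sher (2014, Section 5.2) suggests that categories may partly take the place of random questioning. Theorem 1 turns this suggestion into a general result. Theorem 2 shows that its dependence on total correlation is of the right order.

The model originates with Glazer and Rubinstein (2004, 2006). Bull and Watson (2007) and Sher (2014) give conditions on the evidence under which static mechanisms lose nothing. Carroll and Egorov (2019) determine when one random check can elicit the payoff-relevant information in full. Here we compare the two modes of persuasion at different evidence budgets.

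The closest mathematical results concern Boolean functions. For fair coins, a bound independent of $n$ follows from the junta theorem of Friedgut (1998): the listener can read a fixed set of facts. That conclusion fails for general independent facts. If each is favorable with probability $1/n$, only the speaker knows where to look. Hatami (2012) treats general product distributions, but his approximations depend on the absence of certain patterns, which the speaker cannot prove. Liu and Meng (2026) obtain approximations with short certificates for increasing functions of identically distributed biased bits. Theorem 1 allows arbitrary rules, finite ranges, and marginals, as well as dependence.

Our proof uses none of those theorems. It combines the color-coding idea of Alon et al. (1995) with a concentration inequality of Talagrand and Marton. Replacing the diffuse part of a maximum by a constant has a precedent in the sparsification of Gaussian suprema (De et al. 2024, Nadimpalli 2026).

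### 1.2 *The rate of exchange*

Theorem 3 shows that with additive payoffs and independent facts, conversation saves only a constant factor of evidence at any fixed accuracy. Its static rule adapts the random formulas used to approximate majority by O'Donnell and Wimmer (2007), who build on Talagrand (1996).

Theorem 4 shows that interactions change the answer. With fair coins, about $\sqrt n$ spot checks can give almost perfect decisions while $n^{1-\delta}$ volunteered facts are almost useless. The proof uses the sensitivity theorem of Huang (2019).

Dynamic rules correspond to the randomized certificates of Aaronson (2008). Gilmer et al. (2016) separate these quadratically from ordinary certificates. Their lower bound concerns certificates that are never wrong. Ours applies even to static rules that are wrong almost half the time.

One gap remains. For independent facts and unrestricted payoffs, our upper bound is roughly exponential in $k$ and our lower bound is nearly quadratic. We have not determined whether the truth is polynomial.

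Section 2 sets out the model. Section 3 treats general priors, Section 4 studies the rate of exchange, and Section 5 concludes. Proofs of the theorems are in the Appendix.

## 2. Model

### 2.1 *Environment*

A state is a list of facts $x=(x_1,\dots,x_n)$ in a finite set $X=X_1\times\cdots\times X_n$. It is drawn from a prior $p$ and observed by the speaker alone. For $J\subseteq\{1,\dots,n\}$, the message $x_J$ reveals the facts in $J$ together with their indices. We write $(x_J,y_{-J})$ for the state that agrees with $x$ on $J$ and with $y$ elsewhere.

The speaker maximizes her probability of acceptance. The listener gains $u(x)$ by accepting rather than rejecting, where we normalize $\mathbb E[u^2]\le1$. In a *baseline problem*, $u=1$ on a set $A$ of accept states and $u=-1$ elsewhere. Other payoffs correspond to state-dependent error costs.

### 2.2 *Persuasion rules*

A *static rule with $K$ facts* assigns an acceptance probability $f(x_J)$ to each message with $|J|\le K$. At $x$, the speaker is accepted with probability
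$$\alpha(f,x)=\max_{|J|\le K}f(x_J).$$
The rule is *deterministic* if $f$ takes only the values 0 and 1. For any $f$, the function $\alpha(f,\cdot)$ is the average over $\theta\in[0,1]$ of the acceptance functions of the deterministic rules $\mathbf 1\{f>\theta\}$.

Under a *dynamic rule with $k\ge1$ facts*, the speaker first claims that the state is $z$. With probability $g(z,J)$, the listener requests $z_J$ and accepts if and only if she produces it. Here $|J|\le k$ and $\sum_Jg(z,J)\le1$. With the remaining probability, he rejects. Thus
$$P_z(x)=\sum_Jg(z,J)\mathbf 1\{x_J=z_J\},\qquad \alpha(g,x)=\max_{z\in X}P_z(x).$$
Fix a maximizing claim $z(x)$ for each $x$.

Let $w_i^z=\sum_{J\ni i}g(z,J)$ be the probability that fact $i$ is checked after claim $z$. Then
$$0\le w_i^z\le1,\qquad \sum_iw_i^z\le k,\qquad |P_z(x)-P_z(y)|\le\sum_{i:x_i\ne y_i}w_i^z.\tag{1}$$
Our upper bounds use only (1), so they also hold if $k$ limits the expected number of checks after each claim.

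The *value* of a rule $h$ is $V(h)=\mathbb E[u(x)\alpha(h,x)]$. In a baseline problem, its error probability is $p(A)-V(h)$.

### 2.3 *Dependence*

Let $D(p\|q)=\sum_xp(x)\ln(p(x)/q(x))$.

**Definition 1.** The prior $p$ is *$(M,C)$-independent* if $D(p\|q)\le C$ for some mixture $q$ of $M$ product distributions on $X$.

Independent facts have $M=1$ and $C=0$. Facts that are independent conditional on whether the speaker is qualified have $M=2$ and $C=0$. For $M=1$, the smallest admissible $C$ is the *total correlation* $\sum_iH(x_i)-H(x)$, where $H$ is entropy.

## 3. Replacing conversation

### 3.1 *The main result*

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $p$ be $(M,C)$-independent, let $g$ be a dynamic rule with $k$ facts, and let $0<\varepsilon<1$. Then there is a static rule $f$ with*
$$K\le M(1+C+\ln M)\exp\left(c\,\frac k\varepsilon\sqrt{\ln\frac{2k}\varepsilon}\right)$$
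*facts such that $\mathbb E|\alpha(f,x)-\alpha(g,x)|\le\varepsilon$.*

The listener loses at most $\varepsilon$ in every baseline problem, and at most $\sqrt\varepsilon$ for every normalized payoff. The following example shows why simpler constructions fail.

**Example 1.** A candidate has a great many projects. Each has one headline fact and a long list of records, and all facts are independent. The dynamic rule lets her name a project. It then checks, with equal probability, that the headline is favorable or that a random record is favorable.

The listener cannot replace the random check by a short prescribed list of records, because some project may be perfect on that list. Nor can he replace it by its average success rate, because the candidate selects among projects. But he can draw a fictitious candidate once and score the real candidate's headline together with the fictitious candidate's records for the same project. She still selects among projects, and her gain from selection is about what it was before. ◊

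In general, the same fact may be a headline for one claim and a minor record for another. The construction handles this in three steps.

First, we split each claim into a *head*, consisting of its most frequently checked facts, and a diffuse remainder.

Second, we draw sparse categories at random. A claim is admitted only if some category contains its head and little of its remaining weight. Given the facts inside a category, the best score among its admitted claims hardly depends on the facts outside. This is true however many claims there are.

Third, we replace the outside facts by fictitious ones. The number of categories needed depends on the size of the heads but not on $n$. We choose the heads so that the replacement is accurate for all categories at once.

When $M>1$, there is one fictitious record for each component of the mixture. The speaker shows some additional facts to qualify for the record she wants used.

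**Corollary 1.** *Consider a baseline problem with a full-support $(M,C)$-independent prior, and let $K$ be the integer part of the bound in Theorem 1. The one-shot game in which the speaker shows at most $K$ facts and the listener cannot commit has an equilibrium whose error probability is at most $\varepsilon$ above that of any finite mechanism in which the speaker has at most $k$ opportunities to prove a single fact.*

Indeed, Proposition 1 of Sher (2014) shows that the best such mechanism is a dynamic rule with $k$ facts. By Theorem 1, the optimal static rule with $K$ facts has at most $\varepsilon$ more error. Glazer and Rubinstein (2006) show that the optimal static error is attained in an equilibrium without commitment.

### 3.2 *Dependence makes conversation valuable*

**Theorem 2.** *Let $n\ge1$ and $\lambda=2^{-3n/20}$. There is a baseline problem on $\{0,1\}^n$, with total correlation at most $n/2$, in which the following statements hold.*

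*(i) For every $k$, some dynamic rule with $k$ facts has error probability at most $(0.9)^k(\frac12+\lambda)$.*

*(ii) Every static rule with at most $n/40$ facts has error probability at least $\frac12-\lambda$.*

For fixed $k$ and $\varepsilon<1/20$, Theorems 1 and 2 show that the worst-case evidence requirement grows exactly linearly in the total correlation. The example is the familiar one of an error-correcting code. Any coherent false story must misstate many facts, so a spot check is likely to expose it.

## 4. The rate of exchange with independent facts

### 4.1 *Additive payoffs*

The payoff is *additive* if $u(x)=\sum_iu_i(x_i)$.

**Theorem 3.** *Suppose the facts are independent and the payoff is additive. For every dynamic rule $g$ with $k$ facts and every $0<\varepsilon<1$, some deterministic static rule $f$ with $\lceil18k/\varepsilon^2\rceil$ facts satisfies $V(f)\ge V(g)-\varepsilon$.*

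The proof gives each fact a floor and credits the speaker only for the excess over that floor. Shortfalls below the floors are too small or too rare for $k$ checks to exploit. A randomly drawn list of persuasive messages then comes close to accepting the speaker exactly when her total credit exceeds a threshold.

### 4.2 *Interactions*

Say that the facts are *fair coins* if $p$ is uniform on $\{-1,1\}^n$. A payoff has *order $d$* if it is a polynomial of degree at most $d$.

**Theorem 4.** *Suppose the facts are fair coins, and let $0<\varepsilon,\delta<1$.*

*(i) If the payoff has order $d\ge1$, then for every dynamic rule $g$ with $k$ facts, some static rule $f$ with at most*
$$4d\,(k/\varepsilon)^2\bigl(6+\log_2(k/\varepsilon^2)\bigr)^{2d}$$
*facts satisfies $V(f)\ge V(g)-\varepsilon$.*

*(ii) There is a $d=d(\varepsilon,\delta)$ such that, for all large $n$, some payoff $u$ of order $d$ has the following properties. A dynamic rule with $\lceil\sqrt n\ln^2n\rceil$ facts has value at least $1/3$, while every static rule with at most $n^{1-\delta}$ facts has value at most $\varepsilon$. In the baseline problem with $A=\{u>0\}$, the same dynamic rule has error probability at most $\varepsilon$, while every such static rule has error probability at least $\frac12-\varepsilon$.*

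Part (i) adapts Friedgut's argument and identifies the exponent to be matched. The difficulty in part (ii) is that the speaker's choice of message is itself informative. It does not suffice to show that each message is uninformative at face value.

Instead, we build the payoff from many scattered interactions. Huang's theorem implies that a static rule can respond to an interaction only if, at a nearby state, many of the facts in it are pivotal at once. A static rule has few pivotal facts at almost every state, and a small set of facts overlaps heavily with few of the interactions.

## 5. Conclusion

Whether static and dynamic persuasion coincide exactly depends on the structure of the evidence. This paper shows that the amount of extra evidence needed to close the gap is controlled by the prior. With independent facts, a bounded amount suffices however complex the decision is. With dependent facts, a single spot check can be worth a number of volunteered facts proportional to the total correlation.

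The main open question is whether Theorem 1 holds with a bound polynomial in $k/\varepsilon$. We do not know this even for fair coins. Turturean (2026), in proving the Aaronson–Ambainis conjecture, obtains polynomial influence bounds for functions whose high and low values can both be certified by spot checks. Persuasion supplies certificates on one side only, since the speaker never tries to prove that she should be rejected.

## Appendix

We use the following published results. A fact is *pivotal* for $F:\{-1,1\}^n\to\{0,1\}$ at $x$ if reversing it changes $F$.

**Concentration** (Boucheron et al. 2013, Theorem 8.6, following Talagrand and Marton). Let $\Phi$ be the maximum of finitely many functions of independent variables. Suppose each function changes by at most $c_i$ when variable $i$ changes, where $\sum_ic_i^2\le\eta^2$. The vector $(c_i)$ may differ across the functions. Then
$$\Pr(|\Phi-\mathbb E\Phi|>\gamma)\le2e^{-\gamma^2/(2\eta^2)}.\tag{2}$$

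**Chernoff bounds.** Let $Y$ be a sum of independent indicators and let $0<\theta<1$. If $\mathbb EY=m$, then $\Pr(Y\le(1-\theta/2)m)\le e^{-\theta^2m/8}$. If $\mathbb EY\le(1-\theta)m$, the same bound holds for $\Pr(Y\ge(1-\theta/2)m)$. If $y\ge6\,\mathbb EY$, then $\Pr(Y\ge y)\le2^{-y}$.

**Hypercontractivity** (O'Donnell 2014, Chapter 9). A polynomial $v$ of degree at most $d$ in fair coins satisfies $\|v\|_r\le r^{d/2}\|v\|_2$ for $r\ge2$.

**Sensitivity theorem** (Huang 2019). If the multilinear polynomial representing a Boolean function has degree at least $h^2$, then at some state at least $h$ facts are pivotal.

**Coding lemma** (Paturi et al. 1999). A conjunction of clauses, each with at most $K$ literals in $n$ variables, has at most $2^{n-y/K}$ satisfying assignments at which at least $y$ variables are pivotal.

**Proof of Theorem 1.** Let $q$ be a mixture of product distributions $q^1,\dots,q^M$ with $D(p\|q)\le C$. Put
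$$\gamma=\frac\varepsilon8,\qquad b=\left\lceil\frac{2k}\gamma\right\rceil,\qquad t=\frac{C+2}\gamma,\qquad r=8b^2\bigl(t+\ln(2M)\bigr),$$
$$L=\left\lceil\frac{23k}\gamma\sqrt{\ln b}\right\rceil,\qquad \eta_s^2=\frac{\gamma^2}{2r+4(s+1)\ln b}.$$
A maximum over an empty set is taken to be zero.

*Step 1: Heads.* The following lemma is a form of Stechkin's inequality.

**Lemma 1.** *For every claim $z$, there is a set $H_z$ of size $s\le2^Lr$ such that $\sum_{i\notin H_z}(w_i^z)^2\le\eta_s^2$.*

*Proof.* Arrange the weights as $w_1\ge w_2\ge\cdots$ and pad the sequence with zeros. For $\ell\ge0$, let
$$s_\ell=2^\ell\lceil r\rceil,\qquad a_\ell=s_\ell w_{s_\ell},\qquad T_\ell=\sum_{i>s_\ell}w_i^2.$$
We have $a_0\le\sum_{i\le s_0}w_i$ and $a_\ell\le2\sum_{s_{\ell-1}<i\le s_\ell}w_i$ for $\ell\ge1$. Hence $\sum_\ell a_\ell\le2k$. Also $T_\ell\le\sum_{h\ge\ell}a_h^2/s_h$, so
$$\sum_{\ell\ge0}\sqrt{s_\ell T_\ell}\le\sum_{\ell\ge0}\sum_{h\ge\ell}2^{-(h-\ell)/2}a_h\le7k.$$
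Some $\ell<L$ therefore satisfies $s_\ell T_\ell\le49k^2/L^2\le\gamma^2/(10\ln b)$.

Write $s=s_\ell$. Then $r\le s\le2^Lr$, and so $2r+4(s+1)\ln b\le10s\ln b$. It follows that $T_\ell\le\eta_s^2$. Take $H_z$ to be the $s$ facts of largest weight, or all the facts if $s>n$. ◁

*Step 2: Categories.* For each integer $0\le s\le2^Lr$, draw $b^{s+1}$ independent random subsets of $\{1,\dots,n\}$, each containing every index independently with probability $1/b$. Call them the categories of *rank* $s$. A category $U$ *admits* $z$ if its rank is $|H_z|$ and
$$H_z\subseteq U,\qquad \sum_{i\in U\setminus H_z}w_i^z\le\gamma.\tag{3}$$
For a category of rank $s=|H_z|$, the first event has probability $b^{-s}$. The second is independent of the first, and has probability at least $1/2$ by Markov's inequality. Thus, for each $z$,
$$\Pr(\text{no category admits }z)\le e^{-b/2}\le\gamma.\tag{4}$$

Fix the categories. Define
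$$\Phi_U(x)=\max\{P_z(x):U\text{ admits }z\},\qquad \Lambda_U^j(x)=\mathbb E_{\xi\sim q^j}\,\Phi_U(x_U,\xi_{-U}).$$
Let $U$ have rank $s$. For every claim it admits, the squared weights outside $U$ sum to at most $\eta_s^2$. By (1) and (2), for every fixed $x_U$,
$$\Pr_{\xi\sim q^j}\bigl(|\Phi_U(x_U,\xi_{-U})-\Lambda_U^j(x)|>\gamma\bigr)\le2e^{-r}b^{-2(s+1)}.$$
Summed over all categories, these bounds total at most $2e^{-r}/(b-1)\le e^{-r}$. Consequently,
$$\Pr_{\xi\sim q^j}\bigl(|\Phi_U(x_U,\xi_{-U})-\Lambda_U^j(x)|>\gamma\text{ for some }U\bigr)\le e^{-r}\quad\text{for every }x,\tag{5}$$
$$\Pr_{x\sim q^j}\bigl(|\Phi_U(x)-\Lambda_U^j(x)|>\gamma\text{ for some }U\bigr)\le e^{-r}.\tag{6}$$
For (6), we condition on $x_U$ separately for each $U$ and use the independence of $x_U$ and $x_{-U}$ under $q^j$.

*Step 3: Screens.* For components $j$ and $l$, let
$$D_{jl}=\{(i,a):q_i^l(a)<(1-1/b)\,q_i^j(a)\}.$$
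Give the pair $(i,a)$ mass $q_i^j(a)$. Say that $j$ is *near* $l$ if $D_{jl}$ has total mass at most $r$, and *far from* $l$ otherwise. Every component is near itself.

If $j$ is near $l$, we claim that
$$\Lambda_U^j(x)\le\Lambda_U^l(x)+2\gamma\quad\text{for all }U\text{ and }x.\tag{7}$$
Couple $\xi\sim q^j$ and $\xi'\sim q^l$ maximally in each coordinate, independently across coordinates. Then
$$\Pr(\xi_i'\ne\xi_i\mid\xi)\le1/b+\mathbf 1\{(i,\xi_i)\in D_{jl}\}.$$
Use the claim that attains $\Phi_U(x_U,\xi_{-U})$ at the state $(x_U,\xi'_{-U})$. The expected number of pairs $(i,\xi_i)$ in $D_{jl}$ is at most $r$. By (1) and the Cauchy–Schwarz inequality, the expected loss is at most $k/b+\eta_s\sqrt r\le2\gamma$, where $s$ is the rank of $U$. This proves (7).

If $j$ is far from $l$, choose a subset $D'_{jl}\subseteq D_{jl}$ of mass $m_{jl}\in[r,r+1]$. Say that $x$ *passes screen $j$* if, for every such $l$, at least $(1-1/(2b))m_{jl}$ of the pairs $(i,x_i)$ lie in $D'_{jl}$. A speaker who passes a screen can prove it with at most $(M-1)(r+2)$ facts.

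By the Chernoff bounds, the requirement indexed by $(j,l)$ fails under $q^j$ with probability at most $e^{-r/(8b^2)}=e^{-t}/(2M)$. It holds under $q^l$ with at most the same probability.

*Step 4: Regular states.* Call $x$ *regular* if there is an $l$ such that

(a) $|\Phi_U(x)-\Lambda_U^l(x)|\le\gamma$ for every category $U$;

(b) $x$ passes screen $l$;

(c) $x$ fails screen $j$ whenever $j$ is far from $l$.

Let $E$ be the set of irregular states. By (6) and Step 3, $q^l(E)\le2e^{-t}$ for every $l$. Hence $q(E)\le2e^{-t}$. The data-processing inequality gives $p(E)\ln(1/q(E))\le D(p\|q)+\ln2$, with $p(E)=0$ if $q(E)=0$. For every realization of the categories, therefore,
$$p(E)\le\frac{C+\ln2}{t-\ln2}\le\gamma.\tag{8}$$

*Step 5: The static rule.* Draw fictitious records $\xi^j\sim q^j$, independently of everything else. Define
$$\beta^j(x)=\max\{P_z(x_{H_z},\xi^j_{-H_z}):\text{some category admits }z\},$$
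$$\beta(x)=\max\{\beta^j(x):x\text{ passes screen }j\}.$$
Let $K=\lfloor2^Lr+(M-1)(r+2)\rfloor$, which satisfies the bound in the theorem. For $|J|\le K$, set
$$f(x_J)=\min\{\beta(y):y_J=x_J\}.$$
Clearly $\alpha(f,x)\le\beta(x)$. Conversely, suppose $\beta(x)$ is attained by $j$ and $z$. The speaker can show $x_{H_z}$ together with facts proving that she passes screen $j$. Every $y$ consistent with this message has $\beta(y)\ge\beta(x)$. Thus $\alpha(f,\cdot)=\beta$.

Now draw $x\sim p$ independently of the categories and the records. By (4), (5), and (8), with probability at least $1-2\gamma-Me^{-r}\ge1-3\gamma$, three things happen: $z(x)$ is admitted, $x$ is regular, and the event in (5) occurs for no $\xi^j$.

In that case, $\alpha(g,x)=\max_U\Phi_U(x)$. By (1) and (3), $\beta^j(x)$ is within $\gamma$ of $\max_U\Phi_U(x_U,\xi^j_{-U})$. With $l$ as in the definition of regularity, we obtain
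$$\Bigl|\alpha(g,x)-\max_U\Lambda_U^l(x)\Bigr|\le\gamma,\qquad \Bigl|\beta^j(x)-\max_U\Lambda_U^j(x)\Bigr|\le2\gamma\quad\text{for all }j.$$
Condition (b) gives $\beta(x)\ge\alpha(g,x)-3\gamma$. Condition (c) and (7) give $\beta(x)\le\alpha(g,x)+5\gamma$.

The expectation of $|\beta(x)-\alpha(g,x)|$ is therefore at most $5\gamma+3\gamma=\varepsilon$. Some realization of the categories and records achieves this bound. □

**Proof of Theorem 2.** A Hamming ball of radius $n/10$ has at most $2^{n/2}$ points. Greedy selection therefore gives a set $W\subseteq\{0,1\}^n$ of at least $2^{n/2}$ states, any two of which differ in more than $n/10$ facts. Let $p$ be uniform on $W$. Its total correlation is at most its divergence from the uniform distribution on the cube, which is at most $(n/2)\ln2$.

Place each state of $W$ in $A$ independently with probability $1/2$. There are at most $2^{n/40}\sum_{j\le n/40}\binom nj\le2^{n/5}$ messages with at most $n/40$ facts, and hence at most $2^{2^{n/5}}$ deterministic rules. By Hoeffding's inequality, each has error probability below $\frac12-\lambda$ with probability at most
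$$e^{-2\lambda^2|W|}\le e^{-2\cdot2^{n/5}}.$$
A union bound gives an $A$ for which (ii) holds for deterministic rules, and therefore for all static rules. Applying (ii) to the rule that always rejects gives $p(A)\ge\frac12-\lambda$.

For (i), reject every claim outside $A$. Otherwise check $k$ facts drawn uniformly with replacement. The speaker is accepted at every state in $A$, and with probability at most $(0.9)^k$ at every state in $W\setminus A$. □

**Proof of Theorem 3.** Let $\gamma=\varepsilon/3$ and $K=\lceil2k/\gamma^2\rceil$. Choose floors $c_i$ with $\mathbb E(c_i-u_i)_+=\gamma/k$. Put
$$v_i=(u_i-c_i)_+,\qquad d_i=(c_i-u_i)_+,\qquad v=\sum_iv_i.$$
Since
$$\operatorname{Var}(u_i)\ge(\mathbb Ev_i+\mathbb Ed_i)^2-(\mathbb Ev_i-\mathbb Ed_i)^2=4\,\mathbb Ev_i\,\mathbb Ed_i,$$
we have $\mathbb Ev\le k/(4\gamma)$. For a constant $t$, we can write
$$u=(v-t)+\zeta,\qquad \zeta=\sum_i(\mathbb Ed_i-d_i).$$

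Let $x'$ be an independent copy of $x$. By (1),
$$\mathbb E[\zeta\,\alpha(g,x)]=\sum_i\mathbb E\Bigl[d_i(x_i')\bigl(\alpha(g,x)-\alpha(g,(x_i',x_{-i}))\bigr)\Bigr]\le\frac\gamma k\,\mathbb E\sum_iw_i^{z(x)}\le\gamma.$$
Hence
$$V(g)\le\mathbb E(v-t)_++\gamma.\tag{9}$$

Define
$$\rho(x_J)=e^{-t/\gamma}\prod_{i\in J}\bigl(e^{v_i(x_i)/\gamma}-1\bigr),\qquad y(x)=\frac{v(x)-t}\gamma.$$
Declare each message with $|J|\le K$ persuasive, independently, with probability $1-e^{-\rho(x_J)}$.

Summing over all $J$ gives $\sum_J\rho(x_J)=e^{y(x)}$. The normalized terms are the law of a random set that contains each $i$ independently with probability $1-e^{-v_i(x_i)/\gamma}\le v_i(x_i)/\gamma$. Let $\pi(x)$ be the probability that this set has size at most $K$. At $x$, the random rule accepts with probability $\psi_K=1-\exp(-\pi e^y)$.

Put $\psi=1-\exp(-e^y)$. For every real $y$, we have $y_+-y\psi\le|y|e^{-|y|}\le1$. Moreover, given the other facts, both $\psi$ and $-d_i$ are nondecreasing functions of $u_i$, so $\mathbb E[\zeta\psi]\ge0$. Thus
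$$\mathbb E[u\psi]\ge\mathbb E(v-t)_+-\gamma.$$

By concavity, $0\le\psi-\psi_K\le1-\pi$. When $x\sim p$, the size of the random set is a sum of independent indicators with mean at most $k/(4\gamma^2)\le K/6$. So $\mathbb E(1-\pi)\le2^{-K}$, and the Cauchy–Schwarz inequality gives $\mathbb E[u(\psi-\psi_K)]\le2^{-K/2}\le\gamma$.

Together with (9), this yields $\mathbb E[u\psi_K]\ge V(g)-3\gamma$. Some realization of the random rule does at least this well. □

**Proof of Theorem 4.**

*Proof of part (i).* Let
$$\gamma=\varepsilon/2,\qquad r=4+\log_2(k/\gamma^2),\qquad \kappa=(\gamma/k)^2r^{-2d}.$$
Write $u=\sum_S\hat u(S)\chi_S$, where $\chi_S(x)=\prod_{i\in S}x_i$. Let $J$ be the set of $i$ with $\sum_{S\ni i}\hat u(S)^2>\kappa$. Then $|J|\le d/\kappa$, which is the stated bound.

Grouping monomials by their first index outside $J$ gives
$$u=\mathbb E[u\mid x_J]+\sum_{i\notin J}x_iv_i(x).$$
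Here $v_i$ does not depend on $x_i$, $\|v_i\|_2^2\le\kappa$, and $\sum_i\|v_i\|_2^2\le1$.

Let $x^i$ denote $x$ with fact $i$ reversed. By symmetry and (1),
$$\mathbb E[x_iv_i\,\alpha(g,x)]\le\mathbb E\bigl[|v_i|\,(\alpha(g,x)-\alpha(g,x^i))_+\bigr]\le\mathbb E\bigl[|v_i|\,w_i^{z(x)}\bigr].$$
In the sum over $i$, the terms with $|v_i|\le\gamma/k$ contribute at most $\gamma$. By hypercontractivity, the others contribute at most
$$(k/\gamma)^{r-1}\sum_i\mathbb E|v_i|^r\le(k/\gamma)^{r-1}r^{rd/2}\kappa^{(r-2)/2}=(k/\gamma)\,r^{-d(r-4)/2}\le\gamma.$$
Thus $V(g)\le\mathbb E\bigl(\mathbb E[u\mid x_J]\bigr)_++\varepsilon$. The first term is the value of the static rule that accepts exactly the messages $x_J$ with $\mathbb E[u\mid x_J]>0$. ◁

*Proof of part (ii).* Set $\operatorname{sgn}(0)=-1$, and let $Z$ be standard normal. By truncating the Hermite expansion of the sign function, choose an odd polynomial $\varphi$, of degree $Q$, with $\mathbb E|\operatorname{sgn}Z-\varphi(Z)|<\varepsilon/10$. Put
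$$h=\lceil6/\delta\rceil,\qquad d=h^2+6Q,\qquad m=n^3.$$
Limits are taken as $n\to\infty$ with $\varepsilon$ and $\delta$ fixed.

*Step 1: The interactions.* For large $n$, there are $d$-element sets $S_1,\dots,S_m\subseteq\{1,\dots,n\}$ such that

(a) each index belongs to at most $2dn^2$ of the sets;

(b) any two of the sets share at most 6 indices;

(c) for each $B$ with $|B|\le n^{1-\delta/2}$, at most $n$ of the sets satisfy $|S_j\cap B|\ge h$.

Indeed, choose the sets independently and uniformly. Property (a) holds with probability $1-o(1)$ by a Chernoff bound. The expected number of pairs violating (b) is $O(m^2n^{-7})=o(1)$. For a fixed $B$ in (c), the expected number of sets counted is at most $m2^dn^{-h\delta/2}\le2^d$. So (c) fails with probability at most $2^n(e2^d/n)^n=o(1)$.

Write $\chi_j=\chi_{S_j}$, draw independent uniform signs $\sigma_j$, and let
$$u(x)=m^{-1/2}\sum_j\sigma_j\chi_j(x),\qquad A=\{u>0\}.$$
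For every choice of signs, $\mathbb Eu=0$ and $\mathbb Eu^2=1$. By hypercontractivity, each moment of $u$ is bounded independently of $n$.

*Step 2: The dynamic rule.* Let $\Delta=\sqrt n/\ln n$. Let $A^*$ be the set of states whose Hamming ball of radius $\Delta$ lies in $A$.

Fix $x$ and $\gamma>0$. If $y$ is within distance $\Delta$ of $x$, then by (a), at most $2dn^2\Delta$ monomials differ between them. Hoeffding's inequality, applied to the signs, gives
$$\Pr(u(x)-u(y)\ge\gamma)\le\exp\left(-\frac{\gamma^2n}{16d\Delta}\right).$$
There are at most $(n+1)^\Delta$ such states $y$, so the union of these events has probability $o(1)$. By the central limit theorem, $\Pr(0<u(x)\le\gamma)\le\gamma+o(1)$. Since $\gamma$ is arbitrary, the expectation of $p(A\setminus A^*)$ over the signs is $o(1)$.

The central limit theorem, with convergence of moments, also controls two other averages over the signs. The average of $\mathbb E|\operatorname{sgn}u-\varphi(u)|$ is eventually below $\varepsilon/10$, so this quantity exceeds $\varepsilon/2$ with probability at most $1/5$. The average of $\mathbb Eu_+$ tends to $1/\sqrt{2\pi}>0.398$. Since $\mathbb Eu_+\le1/2$ always, eventually $\mathbb Eu_+\ge0.35$ with probability at least $0.3$. We can therefore fix signs such that
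$$p(A\setminus A^*)=o(1),\qquad \mathbb E|\operatorname{sgn}u-\varphi(u)|\le\varepsilon/2,\qquad \mathbb Eu_+\ge0.35.\tag{10}$$

Reject every claim outside $A^*$. Otherwise check $k=\lceil\sqrt n\ln^2n\rceil$ facts drawn uniformly with replacement. The error probability is at most $p(A\setminus A^*)+(1-\Delta/n)^k=o(1)$. By the Cauchy–Schwarz inequality, the value for payoff $u$ is $\mathbb Eu_+-o(1)\ge1/3$.

*Step 3: Static rules.* It suffices to consider a deterministic rule with at most $n^{1-\delta}$ facts. Let $F$ be its acceptance function. All estimates below are uniform in $F$.

At an accepted state, at most $n^{1-\delta}$ facts are pivotal. The rejected states are the satisfying assignments of a conjunction of clauses of size at most $n^{1-\delta}$. By the coding lemma, more than $n^{1-\delta/2}$ facts are pivotal with probability at most $2^{-n^{\delta/2}}$.

The *$j$-face* through $x$ consists of the $2^d$ states that agree with $x$ outside $S_j$. Call it *active* if the restriction of $F$ to it has degree at least $h^2$. Let $N(x)$ be the number of $j$ for which the $j$-face through $x$ is active. By the sensitivity theorem, an active $j$-face contains a state at which at least $h$ facts of $S_j$ are pivotal. Applying (c) to the set of pivotal facts gives
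$$\mathbb EN\le2^d\bigl(n+m2^{-n^{\delta/2}}\bigr)=O(n).\tag{11}$$

Let $\ell\le Q$ be odd, and put $u_{(j)}=u-m^{-1/2}\sigma_j\chi_j$. Expand one factor of $u^\ell$ and apply Taylor's formula to the remaining power. This gives
$$\mathbb E[Fu^\ell]=m^{-1/2}\sum_j\sigma_j\,\mathbb E\bigl[F\chi_ju_{(j)}^{\ell-1}\bigr]+(\ell-1)\,\mathbb E[Fu^{\ell-2}]+O(m^{-1/2}),\tag{12}$$
where the middle term is absent for $\ell=1$.

By (b), $u_{(j)}$ has degree at most 6 on each $j$-face. On that face, every monomial of $\chi_ju_{(j)}^{\ell-1}$ therefore has degree at least $d-6(\ell-1)\ge h^2$. This function is orthogonal to $F$ on the face unless the face is active. Using Hölder's inequality, $N\le m$, and (11), we bound the absolute value of the first term on the right of (12) by
$$m^{-1/2}\,\mathbb E\bigl[N(1+|u|)^{\ell-1}\bigr]=O\bigl(m^{-1/2}\|N\|_{12/11}\bigr)=O\bigl(m^{-5/12}n^{11/12}\bigr)=O(n^{-1/3}).$$
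By induction, $\mathbb E[Fu^\ell]=o(1)$ for every odd $\ell\le Q$.

The case $\ell=1$ shows that the rule has value $o(1)$ for payoff $u$. Applying the estimate to both $F$ and the rule that always accepts gives $\mathbb E[(\frac12-F)\varphi(u)]=o(1)$. By (10), the error probability in the baseline problem is
$$\tfrac12+\mathbb E\bigl[(\tfrac12-F)\operatorname{sgn}u\bigr]\ge\tfrac12-\tfrac\varepsilon4-o(1).$$
This completes the proof. □
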